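\documentclass[12pt,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\U}{\mathcal U}
\newcommand{\one}{\mathbf 1}
\newcommand{\ad}{\operatorname{ad}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\diag}{\operatorname{diag}}
\newcommand{\done}{\hfill$\square$}

\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}
\newtheorem{Corollary}{Corollary}
\newtheorem{Definition}{Definition}
\newtheorem{Example}{Example}
\newtheorem{Problem}{Problem}

\title{\LARGE\bf The most destabilizing control chatters for an open set of
positive switched systems with three modes}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The variational approach to the stability of a positive linear switched system
looks for a control that maximizes the spectral radius of the transition matrix
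at a time~$T$. The search is usually made among piecewise continuous controls.
We show that such a search can miss the worst case, and that the failure can
survive all small perturbations of the modes. For every~$n\ge4$ there is a
nonempty open set of triples of $n\times n$ Metzler matrices for which, for all
large~$T$, every optimal control chatters: it lacks a one-sided limit at some
time, and so has infinite variation. Moreover, the non-chattering periodic
controls that satisfy the maximum principle and Goh's condition all fall short
of the maximal growth rate by a fixed amount. This yields an open set of
exponentially unstable three-mode systems for which all these candidates give
decaying solutions. For two modes we prove the same statements for~$n\ge5$, on
sets that are open in a linear subspace of pairs with a prescribed structure.
\end{abstract}

\section{Introduction}

Let $A_0,\dots,A_k\in\R^{n\times n}$, and let~$\sigma$ be a piecewise constant
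signal with values in $\{0,\dots,k\}$. The linear switched system
\begin{equation}\label{eq:sw}
\dot x(t)=A_{\sigma(t)}x(t)
\end{equation}
is \emph{globally uniformly asymptotically stable}~(GUAS) if its solutions tend
to zero uniformly in~$\sigma$. It is a \emph{positive linear switched
system}~(PLSS) if the modes~$A_i$ are Metzler, that is, have nonnegative
off-diagonal entries. GUAS requires every convex combination of the modes to be
Hurwitz. For a PLSS this is also sufficient when $n=2$~\cite{gsm}, but not when
$n=3$~\cite{fmc}.

The variational approach, which goes back to Pyatnitskii~\cite{pyat} (see the
survey~\cite{survey}), tries to decide GUAS by finding a most destabilizing
switching law. For a PLSS, Fainshil and Margaliot~\cite{fm} posed this as the
maximization of a spectral radius and derived a maximum principle~(MP). Hochma
and Margaliot~\cite{hm} added high-order tests for constant singular controls
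and for bang-bang controls with finitely many switchings. Their stated aim was
to determine the structure of the optimal control.

The approach is effective when the worst case is simple. In the plane, finitely
many bang and singular arcs suffice~\cite{mb}. In dimension three, stability
under measurable periodic controls implies GUAS~\cite{bm}. Morris~\cite{morris}
showed that this fails in dimension four. His worst case is quasi-periodic, but
it is still piecewise constant. The ``fibrillation'' example in~\cite{glp}
needs infinitely fast switching between the modes, but its optimal control
becomes constant once convex combinations are allowed. It is therefore natural
to ask whether, with convex combinations allowed, piecewise continuous controls
are enough, at least for typical matrices.

The classical obstacle to such regularity is Fuller's chattering
phenomenon~\cite{fuller}. Chattering extremals can persist under perturbations
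of a control system~\cite{kupka,zb,zlh}; see~\cite{bs} for bounds on their
complexity. These results concern the existence of particular extremals. They do
not show that the solution of a given problem is one of them. Chattering also
appears in growth models as a transient that leads to a steady
optimum~\cite{giordano}, where it has no effect on the growth rate. In the
spectral radius problem there are no boundary conditions that could be chosen to
provoke it, and we know of no earlier example in which it is forced.

We prove that it is forced on an open set of three-mode PLSSs in every
dimension~$n\ge4$. For two modes and~$n\ge5$, it is forced on a relatively open
subset of a structured family. We first set up the problem.

\subsection{The variational approach}

We relax~\eqref{eq:sw} to the \emph{positive bilinear control system}~(PBCS)
\begin{equation}\label{eq:pbcs}
\dot x=A(u)x,\qquad u(t)\in U.
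\end{equation}
For two modes, $A(u):=A+uB$ and $U:=[-1,1]$. For three modes,
$A(u):=A+u_1B_1+u_2B_2$ and~$U$ is the triangle with vertices $(1,0)$, $(-1,1)$,
$(-1,-1)$. The modes are the values of~$A(u)$ at the vertices of~$U$. We always
assume that the PBCS is \emph{connected}, meaning that the entrywise minimum of
the modes is an irreducible Metzler matrix.

Let~$\U$ be the set of measurable controls $u:\R\to U$. With the weak-$*$
topology it is compact and metrizable. We write $C(t,s,u)$ for the transition
matrix from time~$s$ to time~$t$, and $C(t,u):=C(t,0,u)$. A prime denotes
transposition, $\rho$ the spectral radius, and~$\one$ the vector of ones.

\begin{Problem}\label{prob}
Given $T>0$, maximize $\rho(C(T,u))$ over $u\in\U$.
\end{Problem}

Put $\Lambda_T:=T^{-1}\max_u\log\rho(C(T,u))$. We identify an optimal control
with its $T$-periodic extension.

The entries of $C(t+1,t,u)$ lie between two positive constants. By Birkhoff's
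contraction theorem~\cite{birkhoff} (see also~\cite{cgg}), for each $u\in\U$ the
equations
\[
\dot p=A(u)p,\qquad \dot q=-A(u)'q
\]
have entrywise positive solutions on all of~$\R$, unique up to constant factors.
The direction of~$p(t)$ is the uniform limit, as $s\to\infty$, of the directions
of the columns of $C(t,t-s,u)$. The same holds for~$q(t)'$ and the rows of
$C(t+s,t,u)$. Hence $M:=pq'/(q'p)$ depends continuously on~$t$, $u$ and the
modes. For periodic~$u$, $p$ and~$q$ are the solutions through the Perron
eigenvectors that are used in~\cite{fm,hm}.

As in~\cite{hm}, let $[P,Q]:=QP-PQ$. For a matrix~$X$ put $h_X(t):=\tr(XM(t))$.
Then
\begin{equation}\label{eq:hdot}
\dot h_X=h_{[A(u),X]}.
\end{equation}
The \emph{switching function} is $m:=h_B$ for two modes and
$m:=(h_{B_1},h_{B_2})'$ for three. For three modes we also put
$g:=h_{[B_1,B_2]}$, and we call an interval an \emph{interior arc} if, almost
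everywhere on it, $u$ stays in a compact subset of the interior of~$U$.

\begin{Definition}
A control $u\in\U$ is an \emph{extremal} if
\begin{equation}\label{eq:mp}
m(t)'u(t)=\max_{v\in U}m(t)'v\quad\text{for almost all }t,
\end{equation}
and, in the case of three modes, $g$ vanishes on every interior arc.
\end{Definition}

Condition~\eqref{eq:mp} is the MP of~\cite{fm}. The second requirement is Goh's
second-order condition~\cite{goh}.

To treat periodic and aperiodic controls together, call a shift-invariant Borel
probability measure~$\mu$ on~$\U$ a \emph{stationary control}. Its growth rate is
\[
\lambda(\mu):=\int\log\frac{\one'p(1)}{\one'p(0)}\,d\mu .
\]
This is jointly continuous in~$\mu$ and the modes, so
$\Lambda:=\max_\mu\lambda(\mu)$ exists and is continuous in the modes. A
$T$-periodic control with a uniformly distributed phase is a stationary control,
with growth rate $T^{-1}\log\rho(C(T,u))$.

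\begin{Proposition}\label{prop:basic}
(a) There is a constant~$K_1$, locally uniform in the modes, such that for all
$T\ge2$ and $u\in\U$,
\[
\bigl|\log\|C(T,u)\|-\log\rho(C(T,u))\bigr|\le K_1,\qquad
\Lambda-K_1/T\le\Lambda_T\le\Lambda .
\]
(b) Every optimal control for Problem~\ref{prob} is an extremal. If
$\lambda(\mu)=\Lambda$, then every control in the support of~$\mu$ is an
extremal.
\end{Proposition}

The proof uses standard variations and is given in the Appendix. By~(a),
$e^\Lambda$ is the generalized spectral radius of~\cite{fm,hm}, and the PLSS is
GUAS if and only if~$\Lambda<0$.

\section{Main results}

We say that a control \emph{chatters} if, at some time, one of its essential
one-sided limits does not exist. Near that time it does not agree almost
everywhere with any piecewise continuous function, or with any function of
bounded variation.

\begin{Definition}
A PBCS has a \emph{chattering gap} $\kappa>0$ if
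$\lambda(\mu)\le\Lambda-\kappa$ for every stationary control~$\mu$ under which
almost every control is a non-chattering extremal.
\end{Definition}

In particular, every piecewise continuous periodic extremal, of any period~$T$,
then satisfies $\rho(C(T,u))\le e^{(\Lambda-\kappa)T}$.

\subsection{Three modes}

\begin{Theorem}\label{thm:three}
For every $n\ge4$ there are $\kappa>0$ and a nonempty open subset of
$(\R^{n\times n})^3$ in which every triple has positive off-diagonal entries and
a chattering gap~$\kappa$.
\end{Theorem}

\begin{Example}\label{ex:three}
For $\gamma,\nu>0$, put $\delta:=\gamma^2$, $\phi:=2u_1+\gamma u_2$, and
\begin{equation}\label{eq:three}
A(u):=\begin{bmatrix}
0&-\nu u_1/(2\delta^2)&-\nu u_1/(2\delta^3)&-\nu u_2/\delta\\
0&-\delta&1&0\\
u_1&-2\delta^3\phi&-\delta&0\\
u_2&0&0&-\delta
\end{bmatrix}.
\end{equation}
Take~$\gamma$ small, and then~$\nu$ small. After a change of basis the three
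modes are Metzler. For $n=4$, the set in Thm.~\ref{thm:three} is a neighborhood
of this triple.

Informally, the worst-case trajectory would like to follow an interior arc.
Goh's condition forbids this, so the trajectory circles around the arc at a
distance comparable to~$|g|$. Along the arc~$g$ changes sign, and there the
circles shrink to a point. A sign change is not removed by a small
perturbation.~\done
\end{Example}

\subsection{Two modes}

Let~$\mathcal S_n$ be the linear space of pairs $(A-B,A+B)$ such that $a_{n1}=0$
and $B\in\operatorname{span}\{e_1e_n',I\}$. Thus the control acts on one link and
on a uniform loss rate. On~$\mathcal S_n$ we have $[B,[B,A]]=0$, so the
Legendre--Clebsch test in~\cite[Thm.~3]{hm} holds with equality. A \emph{Fuller
junction} is an endpoint of an interval on which $m\equiv0$ at which infinitely
many consecutive bang arcs, separated by simple zeros of~$m$, accumulate.

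\begin{Theorem}\label{thm:two}
For every $n\ge5$ there are $\kappa>0$ and a nonempty relatively open subset
of~$\mathcal S_n$ in which every pair is Metzler, connected, and has a
chattering gap~$\kappa$. For these pairs, every extremal with $m\not\equiv0$ has
a Fuller junction.
\end{Theorem}

\begin{Example}\label{ex:two}
The proof applies in particular to the five-stage population model
\begin{equation}\label{eq:two}
A^\theta:=\begin{bmatrix}
-1&0&0&0&(1+\theta)^{-1}\\
1&-1&0&0&0\\
0&1&-1&0&0\\
\theta&0&1&-1&0\\
0&0&0&1&-1
\end{bmatrix},\qquad B:=\delta(e_1e_5'-\beta I).
\end{equation}
Here~$\theta$ weights a fast route of development, and the control raises
fertility at the price of a higher death rate in all stages. One takes~$\theta$
slightly below the number $\theta_*\approx0.15$ defined in
Section~\ref{sec:two}, then~$\delta$ small, and $\beta=w_1v_5$, where $v,w$ are
the Perron eigenvectors of~$A^\theta$ with $w'v=1$.~\done
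\end{Example}

\subsection{Consequences for stability analysis}

\begin{Corollary}\label{cor:opt}
The following hold for every PBCS with a chattering gap, and so for those in
Thms.~\ref{thm:three} and~\ref{thm:two}.

(a) For all sufficiently large~$T$, every optimal control for Problem~\ref{prob}
chatters.

(b) For every $V>0$ there are $K_V,\kappa_V>0$ such that
$\|C(t,u)\|\le K_Ve^{(\Lambda-\kappa_V)t}$ whenever the variation of~$u$ on
$[0,t]$ is at most $V(1+t)$.
\end{Corollary}

The controls in~(b) need not be periodic or extremal. The next result shows that
examining only the piecewise continuous periodic extremals can give the wrong
verdict on stability.

\begin{Corollary}\label{cor:wrong}
For every $n\ge4$ there is a nonempty open set of triples of Metzler matrices
with $\Lambda>0$ for which all convex combinations of the modes are Hurwitz, and
$\rho(C(T,u))<1$ for every $T>0$ and every non-chattering $T$-periodic
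extremal~$u$. For $n\ge5$ the same holds on a nonempty relatively open set of
Metzler pairs in~$\mathcal S_n$.
\end{Corollary}

For pairs without any structure we obtain a weaker statement.

\begin{Corollary}\label{cor:many}
Let $n\ge5$. There is a bounded subset of $(\R^{n\times n})^2$ that contains,
for every~$N$, a nonempty open set of Metzler pairs with the following property.
For all large~$T$, every optimal control for Problem~\ref{prob} passes between
the values $-1$ and~$1$ at least~$N$ times in some interval of length one.
\end{Corollary}

\section{Proofs}

We use several ideas from other settings. Props.~\ref{prop:local}
and~\ref{prop:fuller} are energy estimates of the kind used to prove compactness
of supports~\cite{bernis}. The junction statement in Prop.~\ref{prop:fuller} is
classical~\cite{mp,zb}. The competition between $\xi^2$ and~$\eta^3$ in
Section~\ref{sec:plane} is familiar from local controllability~\cite{sussmann},
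and the function~$\mathcal V$ there is Ma\~n\'e's action potential~\cite{mane}.
Section~\ref{sec:two} uses the frequency test of periodic control~\cite{bfg}.

The letters $c,C$ without arguments denote positive constants that may change
from line to line. For a stationary process, $\E$ denotes the expectation of the
time average over~$[0,1]$. Thus the time derivative of a bounded function of the
state has mean zero.

\subsection{A local criterion for chattering}

For three modes,~\eqref{eq:hdot} gives
\begin{equation}\label{eq:my}
\dot m_1=y_1-u_2g,\qquad \dot m_2=y_2+u_1g,\qquad
\dot y=a+Ku,\qquad \dot g=\alpha_0+\alpha'u,
\end{equation}
where $y_i:=h_{[A,B_i]}$, $a_i:=h_{[A,[A,B_i]]}$, $K_{ij}:=h_{[B_j,[A,B_i]]}$,
$\alpha_0:=h_{[A,[B_1,B_2]]}$ and $\alpha_j:=h_{[B_j,[B_1,B_2]]}$. All these
functions are Lipschitz. Multiplying them by a common positive constant changes
neither~\eqref{eq:my} nor the definition of an extremal, and we allow such a
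factor in the next result.

\begin{Proposition}\label{prop:local}
For every symmetric positive definite $K_0\in\R^{2\times2}$ there is
$\varepsilon>0$ with the following property. Let~$u$ be an extremal with
$g(t_*)=0$. Suppose that for some $r>0$ and all $|t-t_*|\le r$,
\[
|m|\le\varepsilon r^2,\quad |y|\le\varepsilon r,\quad |a|\le\varepsilon,\quad
\|K-K_0\|\le\varepsilon,\quad |\alpha|<|\alpha_0|\le\varepsilon .
\]
Then on every sufficiently short interval with endpoint~$t_*$, the control has
no interior arc and is not confined to one side of~$U$. Neither of its essential
one-sided limits at~$t_*$ exists.
\end{Proposition}

{\sl Proof.} Take $t_*=0$. The constants below depend only on~$K_0$. Since~$0$
is interior to~$U$, \eqref{eq:mp} gives $m'u\ge c|m|$. Also
$|g(t)|\le3\varepsilon|t|$. For small~$\varepsilon$, the function
$\Theta:=m'K_0^{-1}y$ therefore satisfies
\begin{equation}\label{eq:theta}
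\dot\Theta=\dot m'K_0^{-1}y+m'u+m'K_0^{-1}\bigl(a+(K-K_0)u\bigr)
\ge c\,(|y|^2+|m|)-C\varepsilon^2t^2 .
\end{equation}
Let~$Z$ be the real cube root of~$\Theta$. Since $Z^2\le C(|y|^2+|m|)$, there
are $c_1,C_1>0$ such that $\dot Z\ge c_1$ wherever $|Z|>C_1\varepsilon|t|$.
Assume that $C_1\varepsilon<c_1$.

If $Z(t_1)>C_1\varepsilon|t_1|$ for some $|t_1|\le r/2$, this inequality
persists for $t\ge t_1$, and so $Z(r)\ge c_1r/2$. But the hypotheses give
$|Z|\le C\varepsilon^{2/3}r$, which is a contradiction for small~$\varepsilon$.
The same argument backward in time excludes $Z(t_1)<-C_1\varepsilon|t_1|$. Hence
$|\Theta(t)|\le(C_1\varepsilon|t|)^3$ for $|t|\le r/2$, and~\eqref{eq:theta}
yields
\[
\Bigl|\int_0^t|y|^2\Bigr|\le C\varepsilon^2|t|^3 .
\]
As $|\dot y|\le C$, it follows that $|y(t)|\le C\varepsilon^{2/3}|t|$.
Integrating $\dot y=a+Ku$ now shows that the average
$\bar u(t):=t^{-1}\int_0^tu$ satisfies $|\bar u(t)|\le C\varepsilon^{2/3}$. So~$u$
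is not confined to a side of~$U$. Furthermore,
\[
g(t)=t\bigl(\alpha_0(0)+\alpha(0)'\bar u(t)\bigr)+o(t)
\]
is nonzero for small $t\ne0$, so Goh's condition excludes interior arcs there. A
one-sided limit of~$u$ at~$0$ would have norm at most $C\varepsilon^{2/3}$, and
would produce an interior arc.~\done

\subsection{A periodic problem in the plane}\label{sec:plane}

Consider the trajectories of
\begin{equation}\label{eq:di}
\dot\xi=\eta,\qquad|\dot\eta|\le1 .
\end{equation}
Let~$-c_*$ be the infimum of the mean of $\xi^2-\eta^3$ over the periodic ones.
On a periodic trajectory $\oint\eta^4=-3\oint\xi\eta^2\dot\eta$, so
$\oint\eta^4\le9\oint\xi^2$ and $c_*<\infty$. A loop that goes right quickly and
returns slowly has $\oint\eta^3>0$. Replacing $\xi(t)$ by $d^2\xi(t/d)$
multiplies the means of $\xi^2$ and~$\eta^3$ by $d^4$ and~$d^3$, so $c_*>0$.
Define
\[
s_*(\xi):=\bigl((\xi^2+c_*)/2\bigr)^{1/3}.
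\]

\begin{Proposition}\label{prop:plane}
A stationary random trajectory of~\eqref{eq:di} with
$\E(\xi^2+\eta^4)<\infty$ satisfies $\E(\xi^2-\eta^3)\ge-c_*$. If equality
holds, then almost surely there is an open time interval on which
$\eta=-s_*(\xi)$ and~$\xi$ passes through zero.
\end{Proposition}

{\sl Proof.} Let $\ell:=\xi^2-\eta^3+c_*$, and call $\int\ell\,dt$ the cost.
Every closed trajectory has nonnegative cost. Let $\mathcal V(z)$ be the infimum
of the costs of trajectories from the origin to $z=(\xi,\eta)$. Any two points
can be joined, so~$\mathcal V$ is finite. It is Borel, because the infimum over
bounded durations is lower semicontinuous. Along every trajectory,
\begin{equation}\label{eq:cal}
\mathcal V(z(t_1))-\mathcal V(z(t_0))\le\int_{t_0}^{t_1}\ell\,dt .
\end{equation}
For $[t_0,t_1]=[0,1]$, the positive part of the left side is integrable. If we
truncate~$\mathcal V$ at levels $\pm N$, the left side has mean zero by
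stationarity. By monotone convergence of its positive and negative parts, it has
mean zero without truncation. Hence $\E\ell\ge0$.

Suppose that $\E\ell=0$. Then almost surely~\eqref{eq:cal} is an equality
between integer times, and so on all intervals. By the Poincar\'e recurrence
theorem we may also assume that the path is recurrent. Fix such a path. Each of
its closed pieces has zero cost. On a closed piece of duration~$\tau$, $\eta$
vanishes somewhere, so $|\eta|\le\tau$, and zero cost forces $\tau^3\ge c_*$. In
particular the path is not constant on any interval.

A vertical segment that avoids the axis $\eta=0$ is always crossed transversally
and in the same direction. If the path were injective, the Jordan curve theorem
would make its successive crossings of such a segment monotone, as in the
Poincar\'e--Bendixson argument. This contradicts recurrence. So there is a
closed piece, and a shortest closed piece within it is a simple loop of zero
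cost.

The winding numbers of this loop are $0$ or~$\pm1$. It therefore crosses each
vertical line at most once above the axis and at most once below it. Let
$[\xi_0-R,\xi_0+R]$ be the range of~$\xi$. The variation of~$\xi$ over the loop
is then~$4R$, so the loop consists of two monotone halves
$\eta=\pm s_\pm(\xi)$. The functions $s_\pm^2/2$ are $1$-Lipschitz and vanish at
both ends, so
\[
s_\pm(\xi)\le\bar s(\xi):=\sqrt{2(R-|\xi-\xi_0|)} .
\]
Time spent on the axis has nonnegative cost, and hence
\begin{equation}\label{eq:loop}
0\ge\int_{\xi_0-R}^{\xi_0+R}
\Bigl(\frac{\xi^2+c_*}{s_+}-s_+^2+\frac{\xi^2+c_*}{s_-}+s_-^2\Bigr)d\xi .
\end{equation}
The right side is at least
\[
2\int\frac{\xi^2}{\bar s}\,d\xi-\int\bar s^2d\xi
=4\sqrt{2R}\,\Bigl(\xi_0^2+\frac8{15}R^2\Bigr)-2R^2 .
\]
Thus $R<1$ and $|\xi_0|<1$. For $|\xi|<2$,
\begin{equation}\label{eq:slope}
\Bigl|\frac d{d\xi}\frac{s_*^2}2\Bigr|=\frac{|\xi|}{3s_*}
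\le\frac{(2|\xi|)^{1/3}}3<1 .
\end{equation}
Subject to $s_\pm\le\bar s$, the integrand in~\eqref{eq:loop} has the unique
pointwise minimizer $s_+=\bar s$, $s_-=\min(\bar s,s_*)$. By~\eqref{eq:slope}
this pair describes a closed trajectory, so its cost is nonnegative. Our loop
must therefore be this one.

The set $J:=\{s_*<\bar s\}$ is nonempty, since $s_+=s_-$ would
contradict~\eqref{eq:loop}. By~\eqref{eq:slope} it is an open interval
containing~$\xi_0$. Horizontal translates of the loop have nonnegative cost, so
\[
0=\oint\xi\,dt=4\sqrt{2R}\,\xi_0
+\int_J\xi\Bigl(\frac1{s_*}-\frac1{\bar s}\Bigr)d\xi .
\]
If $0\notin J$, the two terms on the right would be nonzero and of the same
sign. Hence $0\in J$.~\done

\subsection{Proof of Thm.~\ref{thm:three}}

\emph{Step 1: positivity.} Start from~\eqref{eq:three}. If $n>4$, append $n-4$
uncoupled states, each with $\dot x_i=-\delta x_i$. Rescale the coordinates by
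$\diag(1,\gamma^6,\gamma^3,\gamma^3,1,\dots,1)$. If~$\nu$ is small enough in
terms of~$\gamma$, the matrix becomes
\[
\delta\bigl(\diag(0,-1,\dots,-1)+O(\gamma)\bigr),
\]
uniformly in $u\in U$. Now make a fixed change of basis that sends the first
basis vector to~$\one$ and the others into~$\one^\perp$. The matrix becomes
$\delta(n^{-1}\one\one'-I+O(\gamma))$. For small~$\gamma$, all three modes thus
have positive off-diagonal entries.

\emph{Step 2: the limit $\nu\to0$.} We compute in the original coordinates. The
appended components of $p$ and~$q$ will be zero. Write~\eqref{eq:three} as
$\left[\begin{smallmatrix}0&\nu r(u)'\\Gu&F(u)\end{smallmatrix}\right]$. For
$u\in\U$ let $z=(\xi,\eta,\zeta)'$ and~$\psi$ be the bounded solutions on~$\R$ of
\[
\dot z=f(z,u):=F(u)z+Gu,\qquad\dot\psi=-F(u)'\psi-r(u).
\]
They exist and are unique, since~$F(u)$ is uniformly contracting in the rescaled
coordinates. Explicitly,
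\begin{equation}\label{eq:z}
\dot\xi=\eta-\delta\xi,\qquad
\dot\eta=u_1-\delta\eta-2\delta^3\phi\xi,\qquad
\dot\zeta=u_2-\delta\zeta .
\end{equation}
In the variables $(\delta^2\xi,\delta\eta,\delta\zeta)$ and the time~$\delta t$,
this is an $O(\delta)$ perturbation of a fixed stable system with bounded input.
So, uniformly in~$\gamma$,
\begin{equation}\label{eq:apriori}
\delta^2|\xi|+\delta|\eta|+\delta|\zeta|\le C,\qquad
|\dot\eta|+|\dot\zeta|\le C .
\end{equation}

Fix~$\gamma$, and look for solutions $p=p_0\,(1,z_\nu)$ and
$q=q_0\,(1,\nu\psi_\nu)$ with scalar $p_0,q_0$. The equations for $z_\nu$
and~$\psi_\nu$ are those for $z$ and~$\psi$, with the additional terms
$-\nu(r(u)'z_\nu)z_\nu$ and $\nu(\psi_\nu'Gu)\psi_\nu$. By the contraction
mapping principle they have bounded solutions with $z_\nu-z=O(\nu)$ and
$\psi_\nu-\psi=O(\nu)$, uniformly in $u$ and~$t$. In the basis of Step~1 the
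resulting vectors are close to multiples of~$\one$, so they are the positive
solutions.

Define
\[
W:=\frac{\xi^2}{2\delta}+\frac{\xi\eta}{2\delta^2}+\frac{\eta^2}{4\delta^3}
+\frac{\zeta^2}{2\delta},\qquad
L:=\xi^2+\zeta^2+\phi\,\xi(\eta+\delta\xi).
\]
Substitution of~\eqref{eq:z} gives the identity
\begin{equation}\label{eq:W}
r(u)'z=-L-(\nabla W)'f .
\end{equation}
Since $\frac d{dt}\log p_0=\nu r(u)'z_\nu$, we conclude that
$\nu^{-1}\lambda(\mu)\to-\E L$ as $\nu\to0$, uniformly in~$\mu$.

Each iterated bracket~$X$ of $A,B_1,B_2$ has the form
$\left[\begin{smallmatrix}\nu d_X&\nu r_X'\\g_X&F_X\end{smallmatrix}\right]$,
with blocks that are polynomials in~$\nu$. Hence $\nu^{-1}h_X$ converges
uniformly to
\[
H_X:=\psi'(F_Xz+g_X)+r_X'z+d_X ,
\]
where the blocks are evaluated at $\nu=0$. Block multiplication shows that
$H_{[X,Y]}$ is the derivative of~$H_Y$ along the Hamiltonian flow of~$H_X$.
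By~\eqref{eq:W}, the canonical substitution $\chi:=\psi-\nabla W(z)$ gives
\[
H_{A(u)}=\chi'f(z,u)-L,\qquad\dot\chi=-F(u)'\chi+\nabla_zL .
\]
So every~$H_X$ is a polynomial in $(z,\chi,\gamma,\delta)$, with no negative
powers of~$\delta$. At $\delta=0$ the equations are
$\dot z=(\eta,u_1,u_2)'$ and
$\dot\chi=(2\xi+\phi\eta,\,-\chi_1+\phi\xi,\,2\zeta)'$. Differentiation then
shows that the polynomials corresponding to the functions in~\eqref{eq:my} are,
at $\delta=0$,
\begin{equation}\label{eq:table}
\begin{gathered}
m=\begin{bmatrix}\chi_2-2\xi\eta\\\chi_3-\gamma\xi\eta\end{bmatrix},\quad
y=\begin{bmatrix}-\chi_1-2\eta^2\\2\zeta-\gamma\eta^2\end{bmatrix},\quad
a=\begin{bmatrix}-2\xi\\0\end{bmatrix},\quad
K=\begin{bmatrix}-6\eta&-\gamma\eta\\-2\gamma\eta&2\end{bmatrix},\\
g=-\gamma\xi,\qquad\alpha_0=-\gamma\eta,\qquad\alpha=0 .
\end{gathered}
\end{equation}

For each small~$\gamma$, choose $\nu=\nu(\gamma)$, and then an open
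neighborhood~$\mathcal O_\gamma$ of the resulting Metzler triple in
$(\R^{n\times n})^3$, so small that every triple in~$\mathcal O_\gamma$ has
positive off-diagonal entries and satisfies
\begin{equation}\label{eq:close}
|\nu^{-1}\lambda(\mu)+\E L|\le\gamma,\qquad
|\nu^{-1}h_X-H_X(z,\chi)|\le\gamma^2
\end{equation}
for all $\mu,u,t$ and all brackets~$X$ of length at most three. This is possible
by continuity and compactness. In~\eqref{eq:close}, $\lambda$ and~$h_X$ belong to
the perturbed triple, while $z$, $\chi$, $L$ and~$H_X$ remain as defined above.

We claim that, for small~$\gamma$, all triples in~$\mathcal O_\gamma$ have a
chattering gap~$\nu\gamma$. Suppose not. Then there are $\gamma_j\to0$ and
triples in~$\mathcal O_{\gamma_j}$ with stationary controls~$\mu_j$, carried by
non-chattering extremals, such that by~\eqref{eq:close}
\begin{equation}\label{eq:nearmin}
\E_{\mu_j}L\le\inf_\mu\E_\mu L+3\gamma_j .
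\end{equation}

\emph{Step 3: the limit $\gamma\to0$.} A periodic function~$\xi$ with
$\|\ddot\xi\|_\infty<1$ gives a solution of~\eqref{eq:z} with $u_2=\zeta=0$ and
\[
u_1=\frac{\ddot\xi+2\delta\dot\xi+\delta^2\xi}{1-4\delta^3\xi}.
\]
This control is admissible for small~$\delta$, and the mean of~$L$ tends to that
of $\xi^2-\dot\xi^3$. So~\eqref{eq:nearmin} gives
$\limsup\E_{\mu_j}L\le-c_*$.

By~\eqref{eq:apriori}, $\frac d{dt}(\xi\eta^3)=\eta^4+O(|\xi|\eta^2)$. Taking
means yields $\E\eta^4\le C\,\E\xi^2$, and so
$\E|\xi\eta|\le C(\E\xi^2)^{3/4}$. It follows that
\[
\E_{\mu_j}(\xi^2+\eta^4+\zeta^2)\le C .
\]
Taking the mean of $\frac d{dt}(\xi\eta^2)$ then gives
\[
\E_{\mu_j}L=\E_{\mu_j}(\xi^2-\eta^3+\zeta^2)+O(\gamma_j).
\]
By the moment bound and~\eqref{eq:apriori}, the laws of the path~$z$ are tight
for locally uniform convergence, and~$\eta^3$ is uniformly integrable. Along a
subsequence they converge to a stationary process that satisfies~\eqref{eq:di},
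the moment bound, and $\E(\xi^2-\eta^3+\zeta^2)\le-c_*$.

By Prop.~\ref{prop:plane}, $\zeta\equiv0$ almost surely, and the support of the
limit contains a path~$z^*$ with $\zeta\equiv0$, $\xi(0)=0$ and $\eta=-s_*(\xi)$
near $t=0$. Put $s_0:=s_*(0)$ and $K_0:=\diag(6s_0,2)$, and
take~$\varepsilon$ from Prop.~\ref{prop:local}. Choose $r>0$ so small that, on
$[-2r,2r]$, the path~$z^*$ satisfies
\[
\eta=-s_*(\xi),\qquad|\dot\eta|\le1/2,\qquad2|\xi|\le\varepsilon/2,\qquad
6|\eta+s_0|\le\varepsilon/2 .
\]
Since~$z^*$ is in the support of the limit, there are non-chattering
extremals~$u^j$ of the $j$th triples whose paths~$z^j$ converge to~$z^*$
uniformly on $[-2r,2r]$. By~\eqref{eq:z}, on this interval $u^j$ converges
weakly-$*$ to $u^*:=(\dot\eta^*,0)'$, which takes values in the interior of~$U$.

\emph{Step 4: the costate.} From now on the functions in~\eqref{eq:my} are
multiplied by~$\nu^{-1}$, and all convergence is uniform on $[-2r,2r]$ along a
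subsequence. Let $N_j:=\max(1,|\chi^j(0)|)$. The equation for~$\chi^j$ is linear
with bounded coefficients and bounded forcing, so $\chi^j/N_j$ converges to some
$\bar\chi$, and $m^j/N_j$ to some~$\bar m$. Condition~\eqref{eq:mp} passes to the
limit. Since~$u^*$ is interior, $\bar m=0$.

If $N_j\to\infty$, then $\bar m=(\bar\chi_2,\bar\chi_3)'$ and
$\dot{\bar\chi}_2=-\bar\chi_1$. This gives $\bar\chi=0$, although
$|\bar\chi(0)|=1$. So~$\chi^j$ is bounded and $m^j\to0$. Since
$\delta=\gamma^2$, it now follows from~\eqref{eq:close} that~\eqref{eq:table}
holds along~$u^j$ with errors $O(\gamma_j^2)$. In particular $g^j\to0$ and~$y^j$
converges, and by~\eqref{eq:my} its limit is zero. Also
\[
g^j/\gamma_j\to-\xi^*,\qquad\alpha_0^j/\gamma_j\to-\eta^*>0,\qquad
\alpha^j/\gamma_j\to0 .
\]
So~$g^j$ has a zero $t_j\to0$. For large~$j$, all hypotheses of
Prop.~\ref{prop:local} hold for $|t-t_j|\le r$. Hence~$u^j$ chatters. This
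contradiction proves the claim and the theorem.~\done

\subsection{Singular arcs of order two}

We turn to two modes. Write $\ad_AX:=[A,X]$, and assume that $[B,[B,A]]=0$. The
Jacobi identity gives $[B,\ad_A^2B]=0$. By~\eqref{eq:hdot},
$m^{(i)}=h_{\ad_A^iB}$ for $i\le3$, and
\begin{equation}\label{eq:m4}
m^{(4)}=a-bu,\qquad\text{where now }a:=h_{\ad_A^4B},\quad
b:=-h_{[B,\ad_A^3B]} .
\end{equation}
Again we allow a common positive factor in $m$, $a$ and~$b$. Put
$D:=\max_{0\le i\le3}|m^{(i)}|^{1/(4-i)}$.

\begin{Proposition}\label{prop:fuller}
Let~$u$ be an extremal.

(a) Given $c_0,C_0>0$, there is $\varepsilon>0$ such that, if
$|a|+c_0\le b\le C_0$ and $D\le\varepsilon r$ for $|t-t_0|\le r$, then $m=0$ for
$|t-t_0|\le r/2$.

(b) Suppose that~$m$ vanishes on an interval with endpoint~$t_0$, but not on a
neighborhood of~$t_0$. If $|a(t_0)|<b(t_0)$, then~$t_0$ is a Fuller junction.
\end{Proposition}

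{\sl Proof.} Let $\Theta:=\dot m\ddot m-m\,m^{(3)}$. Then $|\Theta|\le2D^5$ and,
by~\eqref{eq:mp} and~\eqref{eq:m4},
\[
\dot\Theta=\ddot m^2+b|m|-am\ge(b-|a|)\,|m| .
\]

(a) Fix~$t$, write $D=D(t)$, and let $0<\vartheta<1$. On $[t,t+\vartheta D]$,
the cubic Taylor polynomial of~$m$ has $L^1$ norm at least $c\vartheta^4D^5$, by
the equivalence of norms on cubics. The remainder has $L^1$ norm at most
$C\vartheta^5D^5$. For a fixed small~$\vartheta$ we obtain
\[
\Theta(t+\vartheta D)\ge\Theta(t)+cD^5 .
\]
If $\Theta(t)>0$, this and $\Theta(t)\le2D^5$ show that $\Theta^{1/5}$ increases
by at least a fixed multiple of the step length~$\vartheta D$.

Suppose that $\Theta(t_1)>0$ with $|t_1-t_0|\le r/2$, and take successive steps
from~$t_1$. Their lengths lie between $\vartheta(\Theta(t_1)/2)^{1/5}$
and~$\varepsilon r$. After a total length between $r/4$ and~$r/2$, we have
$\Theta^{1/5}\ge cr$. For small~$\varepsilon$ this contradicts
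$|\Theta|\le2(\varepsilon r)^5$. Negative values are excluded by reversing time.
So $\Theta=0$, and hence $m=0$, for $|t-t_0|\le r/2$.

(b) Say that $m=0$ to the left of~$t_0$. For $t>t_0$ close to~$t_0$ we have
$\Theta(t)>0$, so all zeros of~$m$ there are simple. If~$m$ were positive on an
interval $(t_0,t_1)$, then $m^{(4)}=a-b<0$ near~$t_0$. As~$m$ and its first
three derivatives vanish at~$t_0$, this would make~$m$ negative. The opposite
sign is excluded in the same way. So the zeros accumulate at~$t_0$.~\done

\subsection{Proof of Thm.~\ref{thm:two}}\label{sec:two}

\emph{Step 1: expansion for small~$B$.} Let~$A$ be an irreducible Metzler matrix
with $a_{n1}=0$ and $a_{1n}>0$. Let $v,w$ be its Perron eigenvectors, with
$w'v=1$. Adding a multiple of~$I$ to~$A$ shifts all growth rates equally and
does not change the extremals, so we take the Perron eigenvalue to be zero. Let
\[
B:=\delta\hat B,\qquad\hat B:=e_1e_n'-\beta I,\qquad
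|\beta-w_1v_n|<\delta^2 ,
\]
with $\delta>0$ small. Then $w'\hat Bv=O(\delta^2)$. Also $[B,[B,A]]=0$, because
$e_n'e_1=e_n'Ae_1=0$.

The matrix $R(s):=e^{sA}-vw'$ decays exponentially. Variation of constants on
the stable subspace gives
\begin{equation}\label{eq:pq}
\begin{aligned}
\frac{p(t)}{w'p(t)}&=v+\delta\int_0^\infty R(s)\hat Bv\,u(t-s)\,ds+O(\delta^2),\\
\frac{q(t)'}{q(t)'v}&=w'+\delta\int_0^\infty w'\hat BR(s)\,u(t+s)\,ds+O(\delta^2),
\end{aligned}
\end{equation}
uniformly in $u$ and~$t$, and locally uniformly in~$A$. Put
\[
k(t):=w'\hat BR(|t|)\hat Bv=w_1v_n\,e_n'R(|t|)e_1 .
\]
From~\eqref{eq:pq} and $\frac d{dt}\log w'p=\delta u\,w'\hat Bp/w'p$ we get
\begin{equation}\label{eq:quad}
m=\delta^2\,k*u+O(\delta^3),\qquad
\lambda(\mu)=\frac{\delta^2}2\,\E\bigl(u\,(k*u)\bigr)+O(\delta^3).
\end{equation}
The Fourier transform of~$k$ is $\hat k(\omega)=2w_1v_n\operatorname{Re}G(i\omega)$,
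where $G(s):=e_n'(sI-A)^{-1}e_1$.

\emph{Step 2: a critical matrix.} Take $A=A^\theta$ from~\eqref{eq:two}. If
$n>5$, replace the second stage by $n-4$ parallel copies, each of which receives
$x_1/(n-4)$ and feeds the third stage. This does not change~$G$. We have
\[
G(s)=\frac{1+\theta(1+s)^2}{d(s)},\qquad
d(s):=(1+s)^5-\frac{1+\theta(1+s)^2}{1+\theta}.
\]
Here~$d$ is the characteristic polynomial of the $5\times5$ matrix. Its only
root on the imaginary axis is the simple root~$0$. Expanding gives
\[
\operatorname{Re}G(i\omega)
=-\frac{\omega^2P_\theta(\omega^2)}{(1+\theta)|d(i\omega)|^2},\qquad
P_\theta(x):=3\theta(1+\theta)x^2-(5-6\theta^2)x+10+9\theta+3\theta^2 .
\]
The discriminant of~$P_\theta$ is strictly decreasing on $[0,1/5]$, positive
at~$0$ and negative at~$1/5$. Let~$\theta_*$ be its zero. For $\theta=\theta_*$
there is $\omega_0>0$ such that
\begin{equation}\label{eq:crit}
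\hat k(\omega)<0\ \text{ for }\omega\ne\pm\omega_0,\qquad
\hat k(\pm\omega_0)=0,\qquad
b_0:=-\lim_{\omega\to\infty}\omega^4\hat k(\omega)>0 .
\end{equation}
For $0<\theta<\theta_*$ we have $\max\hat k>0$.

\emph{Step 3: extremals near the critical matrix.} We claim that if~$A$ is close
to~$A^{\theta_*}$ and~$\delta$ is small, then every extremal with
$m\not\equiv0$ has a Fuller junction.

Divide $m,a,b$ by~$\delta^2$, and write $M=vw'+\delta\hat M$. By~\eqref{eq:pq},
$\hat M$ is, up to $O(\delta)$, the convolution of~$u$ with an exponentially
decaying kernel. It satisfies
\begin{equation}\label{eq:Mhat}
\dot{\hat M}=A\hat M-\hat MA+u(\hat BM-M\hat B).
\end{equation}
Since $w'(\ad_AX)v=0$ for every~$X$, the rescaled functions
$m,\dots,m^{(3)},a,b$ are affine functions of~$\hat M$. Their coefficients
converge as $A\to A^{\theta_*}$ and $\delta\to0$, and~$b$ converges to a
constant. Letting $u=\cos\omega t$ and $\omega\to\infty$ in the limit
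of~\eqref{eq:m4} shows that this constant is~$b_0$.

Suppose that the claim is false. Then along a sequence of such systems there are
extremals~$u_j$ that have no Fuller junction and, after a time shift, satisfy
$m_j(0)\ne0$. Pass to a subsequence with $u_j\to u$ weakly-$*$. Then~$\hat M_j$
converges locally uniformly, and $m_j\to m=k*u$ locally in~$C^3$, where~$k$ is
the critical kernel. By~\eqref{eq:mp}, $mu=|m|$.

For a smooth cutoff function~$\varphi$, the symmetry of~$k$ gives
\[
\int\varphi^2|m|=\int\varphi u\;\bigl(k*(\varphi u)\bigr)
+\frac12\iint k(t-s)\bigl(\varphi(t)-\varphi(s)\bigr)^2u(t)u(s)\,ds\,dt .
\]
The first term on the right is nonpositive by~\eqref{eq:crit}. The second is at
most $C\int\dot\varphi^2$, which tends to zero as the cutoff is dilated. Hence
$k*u=0$. The Fourier transform of the bounded function~$u$ is then supported
at~$\pm\omega_0$, so~$u$ is a sinusoid of frequency~$\omega_0$ and amplitude at
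most one. By~\eqref{eq:m4}, $a_j\to b_0u$ locally uniformly.

By Prop.~\ref{prop:fuller}(a), on any compact set where $|u|<1$ we have $m_j=0$
for large~$j$. So $|u(0)|=1$. We may assume that $u(t)=\cos\omega_0t$, since the
other sign is treated in the same way. Let $I_j=[s_j,t_j]$ be the smallest
interval that contains the part of the support of~$m_j$ in
$|t|\le\pi/(2\omega_0)$. It has positive length and shrinks to~$\{0\}$. Just
outside~$I_j$ we have $a_j=b_ju_j$, so $|a_j|\le b_j$ at both endpoints. Neither
endpoint is a Fuller junction. By Prop.~\ref{prop:fuller}(b), the function
$f_j:=a_j-b_j$ therefore satisfies
\[
f_j(s_j)=f_j(t_j)=0 .
\]

Let~$\tilde f_j$ be the same affine function of~$\hat M$, evaluated along the
solution of~\eqref{eq:Mhat} that starts from $\hat M_j(s_j)$ at time~$s_j$ with
the constant control~$1$. These functions converge in~$C^2$ near~$0$. Since
$\cos\omega_0t=1+O(t^2)$, their limit is $b_0(\cos\omega_0t-1)+O(t^3)$.
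So~$\tilde f_j$ is strictly concave on~$I_j$ for large~$j$.

Put $S_j:=\int_{I_j}b_j(1-u_j)\ge0$. Gronwall's inequality gives
$|f_j-\tilde f_j|\le CS_j$ on~$I_j$. Thus $\tilde f_j\ge-CS_j$ at the endpoints,
and by strict concavity $f_j>-2CS_j$ in the interior. Since~$m_j^{(3)}$ vanishes
at both endpoints,
\[
0=\int_{I_j}m_j^{(4)}=\int_{I_j}f_j+S_j>(1-2C|I_j|)\,S_j\ge0
\]
for large~$j$. This contradiction proves the claim.

\emph{Step 4: the gap.} Let~$A$ and~$\delta$ be as in the claim, with
$\max\hat k>0$. Every non-chattering extremal has $m\equiv0$, so
$k*u=O(\delta)$. By~\eqref{eq:quad}, a stationary control carried by such
extremals has $\lambda(\mu)\le C\delta^3$. On the other hand, the control
$\cos\omega t$, with~$\omega$ maximizing~$\hat k$, shows that
\[
\Lambda\ge\frac{\delta^2}4\max\hat k-C\delta^3 .
\]
So there is a chattering gap~$\delta^3$ as soon as $\max\hat k>4(2C+1)\delta$.

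This applies to $A=A^\theta$ with~$\theta$ slightly below~$\theta_*$
and~$\delta$ small. It also applies to nearby matrices in which all off-diagonal
entries other than~$a_{n1}$ are positive. All the conditions imposed on
$(A,\delta,\beta)$ are open, and these are local coordinates on~$\mathcal S_n$.
Restricting~$\delta$ to an interval bounded away from zero makes the gap
uniform.~\done

\subsection{Proofs of the corollaries}

\emph{Corollary~\ref{cor:opt}.} For $T>\max(2,K_1/\kappa)$,
Prop.~\ref{prop:basic} shows that an optimal control is an extremal with growth
rate larger than $\Lambda-\kappa$. This proves~(a).

If~(b) fails, there are $t_j$ and~$u_j$ that obey the variation bound and satisfy
$\|C(t_j,u_j)\|>je^{(\Lambda-1/j)t_j}$. Then $t_j\to\infty$. Extend~$u_j$
periodically from $[0,t_j]$, and let~$\mu$ be a limit point of the associated
stationary controls. By Prop.~\ref{prop:basic}, $\lambda(\mu)=\Lambda$ and~$\mu$
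is carried by extremals. The essential variation on $(0,1)$ is lower
semicontinuous on~$\U$, so its mean under~$\mu$ is at most~$V$. Thus almost every
control has locally bounded variation and does not chatter. This contradicts the
gap.~\done

\emph{Corollary~\ref{cor:wrong}.} Let~$\Lambda^{\rm c}$ be the largest growth
rate of a constant control. It is continuous in the modes. For the systems in
the theorems, $\Lambda^{\rm c}<\Lambda$ by Corollary~\ref{cor:opt}(b). Subtract
$sI$ from every mode, where $\max(\Lambda^{\rm c},\Lambda-\kappa)<s<\Lambda$.
This keeps the extremals and lowers all growth rates by~$s$. The systems so
obtained form the required open, or relatively open, set.~\done

\emph{Corollary~\ref{cor:many}.} Fix a pair from Thm.~\ref{thm:two}. We show
that the property holds for all Metzler pairs sufficiently close to it; these
include an open set. Otherwise there are Metzler pairs converging to the fixed
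one, horizons $T_j\to\infty$, and optimal controls that violate the property.
Along a subsequence, the associated stationary controls converge to some~$\mu$,
and $\lambda(\mu)=\Lambda$ for the fixed pair.

By Step~4 of Section~\ref{sec:two}, the support of~$\mu$ contains an extremal
with $m\not\equiv0$. After a time shift, its switching function changes
sign~$N$ times in $(0,1)$. This control is a limit of shifts of the optimal
controls. By continuity their switching functions also change sign~$N$ times
there, and~\eqref{eq:mp} gives a contradiction.~\done

\section{Conclusions}

High-order maximum principles are designed to shorten the list of candidates for
the most destabilizing control. For an open set of three-mode positive systems
in each dimension $n\ge4$, the list contains no piecewise continuous periodic
control whose growth rate is close to the optimal one. A general stability
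criterion based on periodic extremals must therefore admit chattering controls,
even if it is only meant for generic matrices.

For two modes we proved this for $n\ge5$, and only within~$\mathcal S_n$. We do
not know whether chattering can be forced on an open set of unstructured pairs,
or for a Metzler pair in dimension four. Corollary~\ref{cor:many} shows that for
$n\ge5$ any generic regularity theorem for pairs cannot come with a bound on the
switching rate in terms of the norms of the modes.

\section{Appendix}

\emph{Proof of Prop.~\ref{prop:basic}.} (a) For $T\ge2$, the matrix $C(T,u)$ is a
nonnegative matrix multiplied on each side by a matrix whose entries lie between
two positive constants. So its entries, its norm, its spectral radius and
$\one'p(T)/\one'p(0)$ are all comparable. The logarithm of the last quantity has
mean $T\lambda(\mu)$, which gives $\Lambda_T\ge\Lambda-K_1/T$. Periodic controls
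define stationary ones, so $\Lambda_T\le\Lambda$.

(b) Change~$u$ to~$\tilde u$ on a short interval $[t_0,t_1]$, and put
\[
\Delta:=C(t_1,t_0,u)^{-1}C(t_1,t_0,\tilde u)-I .
\]
We first show that in both cases, for small~$\Delta$,
\begin{equation}\label{eq:var}
h_\Delta(t_0)\le C\|\Delta\|^2 .
\end{equation}
In Problem~\ref{prob} the change multiplies the monodromy matrix based at~$t_0$
on the right by $I+\Delta$. Its simple Perron root is multiplied by
$1+h_\Delta(t_0)+O(\|\Delta\|^2)$, and~\eqref{eq:var} follows.

Now let $\lambda(\mu)=\Lambda$, let~$u$ be in the support of~$\mu$, and suppose
that $h_\Delta(t_0)>0$. As $s\to\infty$, the factor by which the change
multiplies any entry of $C(t_1+s,t_0-s,u)$ tends to $1+h_\Delta(t_0)$. So there
are $s,c>0$ and a neighborhood~$O$ of~$u$ such that, for every control in~$O$,
inserting~$\tilde u$ on $[t_0,t_1]$ multiplies all these entries by at
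least~$e^c$. Divide time into consecutive blocks of length
$\tau:=t_1-t_0+2s$, and make the insertion in each block for which the
corresponding shift of the control lies in~$O$. Over~$N$ blocks, the logarithm of
the norm of the transition matrix then has mean at least
$N\tau\Lambda+Nc\mu(O)-C$. Since $\mu(O)>0$, this contradicts~(a). Hence
$h_\Delta(t_0)\le0$.

To use~\eqref{eq:var}, write $\tilde u=u+\varphi$ and
$\tilde B_i(t):=C(t,t_0,u)^{-1}B_iC(t,t_0,u)$, with $B_1:=B$ for two modes. Then
$I+\Delta=Y(t_1)$, where
\[
\dot Y=\sum_i\varphi_i\tilde B_iY,\qquad Y(t_0)=I .
\]
The functions~$\tilde B_i$ are Lipschitz, and $h_{\tilde B_i(t)}(t_0)=m_i(t)$.
Take $\varphi=\varepsilon(v-u)$ with $v\in U$, and let $\varepsilon\to0$. This
gives $\int_{t_0}^{t_1}m'(v-u)\le0$, and~\eqref{eq:mp} follows.

On an interior arc,~\eqref{eq:mp} gives $m=0$. For~$t_0$ inside the arc, take
$t_1=t_0+r$ and
\[
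\varphi(t)=c\,\Bigl(\cos\frac{2\pi(t-t_0)}r,\ \pm\sin\frac{2\pi(t-t_0)}r\Bigr)',
\]
with $c>0$ small and fixed. As~$\varphi$ has mean zero, the Peano--Baker series
gives
\[
\Delta=\int_{t_0}^{t_1}\sum_i\varphi_i\tilde B_i\,dt
\pm\frac{c^2r^2}{4\pi}[B_1,B_2]+O(r^3)=O(r^2).
\]
So $h_\Delta(t_0)=\pm c^2r^2g(t_0)/(4\pi)+O(r^3)$. Using both signs
in~\eqref{eq:var} and letting $r\to0$ yields $g(t_0)=0$.~\done

\end{document}
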